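# A Nearly Uniformly Optimal Searching Plan When Inspections Give False Positives

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One object is hidden in one of $R$ boxes. Each box has its own prior probability, inspection time and test, all known to the searcher. A test may both overlook the object and report it where it is not. Readings are independent given the location of the object, and moving between boxes is free.

We show that one explicit index plan nearly maximizes the probability of naming the correct box at every deadline. With extra time $V\ln(11/\eta)$, it comes within $\eta$ of the best plan designed for that deadline. Here $V$ is the time scale of the slowest single test, and does not involve $R$ or the prior. With no extra time it loses at most $a(6+3\ln(1/a))$, where $a$ is the largest prior probability. In the worst case, no plan that is ignorant of the deadline can improve the order of either bound.

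For arbitrary data we also show that all but $O(\varepsilon^{-5}\ln^2(1/\varepsilon\eta))$ boxes may be left to the index plan. This costs a factor $1+\varepsilon$ in time, and a factor $1+\varepsilon$ plus $O(\eta)$ in the probabilities of error and of delay.

## 1. Summary and Introduction

A repairman looking for one faulty component among $R$ seldom has an instrument that errs in only one direction. It may pass the faulty component, and it may also condemn a sound one. When only the first error is possible, the theory is classical. Chew [1] proved that, for equal inspection times, a single plan maximizes the probability of finding the object within $n$ inspections for all $n$ at once. The plan chooses the largest product of posterior probability and detection probability. Blackwell (see [2]) showed that dividing this product by the inspection time minimizes the expected duration when the times differ. In his second footnote Chew raises the possibility of false positives and sets it aside, because stopping rules would then be needed as well.

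We ask what remains of his theorem in that case. A search with false positives generally ends in a guess, as in Kadane's whereabouts search [3]. We therefore let $S(t)$ be the supremum of the probability of a correct guess, over all adaptive randomized plans that finish by time $t$. A different plan may be used for each $t$. The question is whether one simple plan can keep up with the whole curve $S$.

Let an inspection of box $i$ take time $c_i$. Let its reading have law $P_i$ if the object is there and law $Q_i\ne P_i$ if it is not. Write $e_i(n)$ for the least possible sum of the two error probabilities in testing $P_i$ against $Q_i$ with $n$ readings. Put

$$
w_i=c_i\exp\Big(\sum_{n\ge1}\frac{e_i(n)}n\Big),\qquad
\rho_i=\int\sqrt{dP_i\,dQ_i},\qquad v_i=\frac{c_i}{1-\rho_i}. \tag{1.1}
$$

Our plan $\delta^*$ inspects the box for which the posterior probability divided by $w_i$ is largest. For a yes-or-no test with overlook probability $\alpha_i$ and no false positives, $e_i(n)=\alpha_i^n$ and $w_i=c_i/(1-\alpha_i)$, so that $\delta^*$ is the plan of Chew and Blackwell. If both error probabilities equal $\alpha_i<1/2$, then $w_i=c_i(1-\alpha_i)/(1-2\alpha_i)^2$.

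In section 2 we prove that $\delta^*$ is correct at time $t+V\ln(11/\eta)$ with probability at least $S(t)-\eta$, where $V=\max v_i$. This holds for every prior and every $t$. The delay is thus comparable to the time needed to test one box, however many boxes there are. We also bound the loss when no delay is allowed, and we supply a stopping rule. In section 3 we show that the orders of the two bounds are the best possible, even for yes-or-no tests with unit times. In section 4 we treat the situation in which the bounds are weak, namely when some boxes are both probable and slow to test.

The closest earlier results concern identical boxes or a vanishing error probability. Castañón [4] proved that, for identical tests satisfying a symmetry condition, inspecting a most probable box is optimal at every deadline. For identical Brownian channels, Doerks, Ekström and Tolonen-Weckström [5] treat a fixed horizon. For the expected time to reach a given confidence in that model, following the leader is not optimal for all priors (Ernst, Rogers and Zhou [6]), but is optimal for the uniform prior (Simchi, Kochman and Sabag [7]). Unequal tests are covered by the asymptotic theory that begins with Chernoff [8]; see Naghshvar and Javidi [9] and especially Huang, Cohen and Zhao [10]. The last paper fixes the boxes and lets the error tend to zero, so that confirming the right box takes much longer than reaching it. Our bounds are most useful when reaching it is the greater part of the work, and we do not claim optimality in their limit. To our knowledge, no comparable guarantee at every deadline was known for unequal tests.

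Several of the tools are old. The index is of the kind introduced by Gittins [11], and the system of charges in section 2 is Weber's [12]. The ratio $c_i/w_i$ is Lorden's $L$-number [13], which goes with the classical one-sided testing problem of Lemma 1. Ladder variables also appear in Keener's treatment of the two-armed bandit [14]. Separating a few large items from many small ones, as in section 4, is familiar from stochastic knapsack problems [15]. The index theorem does not itself apply to the probability of a correct guess, because the searcher may leave a suspicious box unresolved and name it at the end. Sections 2 and 3 determine how much that option can be worth.

## 2. The Main Problem

Let $\theta$ be the location of the object, with $P(\theta=i)=p_i>0$, and let all $c_i>0$. We imagine that each box has an infinite sequence of readings, all independent given $\theta$, which a plan uncovers in order. Let $\Lambda_i(n)$ be the likelihood ratio of $P_i$ to $Q_i$ for the first $n$ readings of box $i$. The *weight* of the box is $Z_i(n)=p_i\Lambda_i(n)$, and $Z_i$ denotes its current value. The posterior probabilities are proportional to the weights. An infinite weight identifies the object.

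Besides the true law $P$ we use the law $Q$ under which every box is empty. **The symbol $E$ always denotes expectation under $Q$.** Under $Q$ the weights are finite supermartingales, and $E\sqrt{\Lambda_i(n)}=\rho_i^n$ with $\rho_i<1$. If an event $\mathcal A$ is determined by the history up to a stopping time that is finite on $\mathcal A$, then, with the weights evaluated at that time,

$$
P(\theta=i,\ \mathcal A)\ \ge\ P(\theta=i,\ \mathcal A,\ Z_i<\infty)=E[Z_i;\mathcal A]. \tag{2.1}
$$

The plan $\delta^*$ is as follows.

- (i) Inspect the box with the largest $Z_i/w_i$, taking the lowest-numbered box in a tie.
- (ii) Whenever a guess is required, name the box that is being inspected or is about to be inspected.

When $\delta^*$ enters a box, it stays at least until the likelihood ratio of the new readings first falls below 1. Call this stretch of inspections a *run*. The search is a succession of runs, and consecutive runs may be in the same box. A run in an empty box ends with probability one. Let $N$ be the time at which an endless run begins, with $N=\infty$ if there is none. From time $N$ onward every guess of $\delta^*$ is correct.

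**Theorem 1.** *Let $V>0$ and $0<a\le1$, and suppose that each box satisfies $v_i\le V$ or $p_i\le a$. Then for all $t,d\ge0$,*

$$
P(N\le t+d)\ \ge\ S(t)-11e^{-d/V}-a\big(6+3\ln(1/a)\big). \tag{2.2}
$$

*The last term may be omitted if every $v_i\le V$. Alternatively, the term $11e^{-d/V}$ may be omitted if every $p_i\le a$.*

The proof rests on three lemmas. The first concerns a single box, whose subscript we drop. Let $\tau$ be the first $n$ with $\Lambda(n)<1$, and define

$$
\psi(x)=\inf_\sigma E\big[x\Lambda(\sigma)+(c/w)\sigma\big],
$$

the infimum being over finite stopping times $\sigma\ge0$.

**Lemma 1.** *We have*

$$
w=\frac{c\,E\tau}{1-E\Lambda(\tau)}\ \ge\ c. \tag{2.3}
$$

*The function $\psi$ is nondecreasing, and $\psi(x)\le x$ with equality for $x\le1$. The infimum is attained both by the first $n$ with $x\Lambda(n)\le1$ and by the first $n$ with $x\Lambda(n)<1$. For $x\geq0$ and $u\ge1$,*

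$$
\psi(ux)\le\psi(x)+2+3\ln u,\qquad \psi(u)\le3+3\ln u\le4\sqrt u. \tag{2.4}
$$

*Proof.* Since $Q(\tau>n)\le Q(\Lambda(n)\ge1)\le\rho^n$, the mean of $\tau$ is finite. The Spitzer–Baxter identities [16, Chapters XII and XVIII] for the random walk $\ln\Lambda(n)$ state that

$$
E\tau=\exp\sum_{n\ge1}\frac{Q(\Lambda(n)\ge1)}n,\qquad
1-E\Lambda(\tau)=\exp\Big(-\sum_{n\ge1}\frac{E[\Lambda(n);\Lambda(n)<1]}n\Big).
$$

(If the ratio can vanish, replace zero by a small positive number and pass to the limit in each coefficient of the generating-function form of these identities.) The two numerators add up to $E\min(1,\Lambda(n))=e(n)$. This proves (2.3).

Now let $f(z)=\inf_\sigma E[z\Lambda(\sigma)+c\sigma]$, so that $\psi(x)=f(wx)/w$. The function $f$ is concave, nondecreasing and at most $z$. It equals $z$ for $z\le c$, and the choice $\sigma=\tau$ shows that $f(z)<z$ for large $z$. Hence the set where $f(z)=z$ is an interval $[0,w']$.

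For a Markov stopping problem with nonnegative terminal loss and a constant positive cost per step, the first entry into the set where value equals terminal loss is optimal [17]. When $z>w'$ this entry does not precede $\tau$, so

$$
f(z)=cE\tau+Ef(z\Lambda(\tau)).
$$

Letting $z\downarrow w'$ gives $w'=cE\tau+w'E\Lambda(\tau)$, that is, $w'=w$. The same equation shows that at $z=w$ one may continue until $\tau$ without loss. Both stopping rules are therefore optimal.

Taking $z=2w$, we see that the expected inspection time needed to reduce the likelihood ratio by a factor of at least 2 is at most $f(2w)\le2w$. Doing this $\lceil\log_2u\rceil$ times and then proceeding optimally gives the first inequality of (2.4). The others follow from $\psi(1)=1$ and calculus. ∎

Let $m_i$ be the least weight that box $i$ has had so far, and put

$$
y_i=m_i\,\psi_i(Z_i/m_i),
$$

with $y_i=0$ if $m_i=0$. Then $y_i\le Z_i$, with equality when $Z_i=m_i$. While an inspection of box $i$ is in progress, let a *charge* accrue at the rate $m_i/w_i$, where $m_i$ has its value before that inspection. Let $K$ be the total charge so far.

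**Lemma 2.** *An inspection of box $i$ lowers $y_i$, in conditional $Q$-expectation, by exactly the charge for that inspection. If a plan finishes within a bounded time and names box $g$, then*

$$
P(g=\theta)\ \le\ 1-E\sum_{i\ne g}Z_i
\ =\ E\Big[K+y_g-\sum_{i\ne g}(Z_i-y_i)\Big]\ \le\ E[K+y_g]. \tag{2.5}
$$

*The first inequality is an equality if the plan names a box of infinite weight whenever there is one.*

*Proof.* The first assertion is trivial when $m_i=0$. Otherwise, consider inspecting box $i$ until its weight falls strictly below $m_i$. By Lemma 1, $y_i$ is the expected charge for doing so plus the expected final weight. At least one inspection is needed. If that inspection leaves the weight at or above $m_i$, the new $y_i$ is the expectation of what remains of this same quantity. If not, the new $y_i$ is the final weight. This proves the first assertion.

It follows that $K+\sum y_i$ is a $Q$-martingale with initial value 1, which gives the equality in (2.5). The first inequality, and the case of equality in it, follow by applying (2.1) to the events $\{g\ne i\}$ and summing over $i$. ∎

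Let $K^*(t)$ be the charge accrued by $\delta^*$ up to time $t$, including the part due to an unfinished inspection.

**Lemma 3.** *On the same sequences of readings, no plan accrues more than $K^*(t)$ by time $t$. Moreover,*

$$
EK^*(t)\le P(N\le t). \tag{2.6}
$$

*Proof.* Between runs of $\delta^*$ we have $Z_i=m_i$ for all $i$, and the rate of charge is constant during a run. So $\delta^*$ always chooses a box of greatest current rate. Within each box the successive rates do not increase. Consequently all the work done by $\delta^*$ before time $t$ has a rate at least as great as any work it has left undone. This proves the first assertion.

Let $\mathcal A_{n,i}$ be the event that the $n$th run begins by time $t$ and is in box $i$. At the start of that run $Z_i=m_i$ is finite. By (2.3), its conditional expected charge under $Q$ is $Z_i(1-E\Lambda_i(\tau_i))$.

If the object is in box $i$, a run there ends with probability $E\Lambda_i(\tau_i)$, by the change of measure in (2.1). Hence

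$$
P(\mathcal A_{n,i},\ \text{the $n$th run is endless})
=E[Z_i;\mathcal A_{n,i}]\,\big(1-E\Lambda_i(\tau_i)\big).
$$

Summing over $n$ and $i$ shows that $P(N\le t)$ equals the expected full charge of all runs begun by time $t$. This is at least $EK^*(t)$. ∎

*Proof of Theorem 1.* Divide the boxes into two classes, with $v_i\le V$ in the first and $p_i\le a$ in the second. Take any plan that finishes by time $t$ and names $g$. If $g$ is in the first class, append $\lfloor d/c_g\rfloor$ further inspections of $g$. Otherwise append none. Let primes denote the values afterwards. By Lemmas 2 and 3,

$$
P(g=\theta)\le E[K+y_g]=E[K'+y_g']\le P(N\le t+d)+Ey_g'. \tag{2.7}
$$

In the first class, (2.4) gives $y_g'\le4\sqrt{m_g'Z_g'}\le4\sqrt{p_gZ_g'}$. The appended inspections multiply the conditional expectation of $\sqrt{Z_g}$ by

$$
\rho_g^{\lfloor d/c_g\rfloor}\le\exp\big(-(1-\rho_g)(d/c_g-1)\big)\le e^{1-d/V}.
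$$

Also $E\sqrt{p_gZ_g}\le\sum_iE\sqrt{p_iZ_i}\le\sum_ip_i=1$. So the first class contributes at most $4e\cdot e^{-d/V}\le11e^{-d/V}$ to $Ey_g'$.

For the second class, note from the definition of $\psi$ that $m\psi(z/m)$ is nondecreasing in $m$. Since $m_g\le a$,

$$
y_g\le a\,\psi_g(Z_g/a)\le a\big(3+3\ln(1/a)+3\ln^+Z_g\big).
$$

As $E\ln^+Z_g\le E\sum Z_i\le1$, this class contributes at most $a(6+3\ln(1/a))$. An empty class contributes nothing. Taking the supremum over plans in (2.7) completes the proof. ∎

The searcher does not in general know when time $N$ has come. The following stopping rule gives a direct counterpart of Chew's inequality between the distributions of the search times.

**Corollary.** *Let $0<\eta<1$, $V=\max v_i$ and $D=V\ln(30\sqrt R\,\eta^{-5/2})$. Stop $\delta^*$ at the first time $T^*$ at which a weight reaches $1/\eta$, and name that box. The probability of error is at most $\eta$. For any plan with duration $T$ and error probability $\epsilon$,*

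$$
P(T^*>t+D)\le P(T>t)+\epsilon+2\eta\qquad\text{for all }t\ge0 .
$$

*Proof.* By the maximal inequality, an empty box $i$ ever reaches weight $1/\eta$ with probability at most $p_i\eta$. This bounds the error. Next,

$$
P\big(Z_i(n)<1/\eta\mid\theta=i\big)
=E\big[\Lambda_i(n);\ \Lambda_i(n)<1/(\eta p_i)\big]\le(\eta p_i)^{-1/2}\rho_i^n. \tag{2.8}
$$

Put $d=V\ln(11/\eta)$ and $d'=V\ln(e\sqrt R\,\eta^{-3/2})$, so that $d+d'\le D$. Take $n=\lfloor d'/c_i\rfloor$ in (2.8) and average over the prior. Since $\sum\sqrt{p_i}\le\sqrt R$, the result is at most $\eta$.

If $N\le t+d$, the unstopped plan has taken at least $\lfloor d'/c_\theta\rfloor$ readings of box $\theta$ by time $t+D$. Therefore

$$
P(T^*>t+D)\le P(N>t+d)+\eta\le1-S(t)+2\eta .
$$

Finally, $1-S(t)\le P(T>t)+\epsilon$. ∎

## 3. An Extremal Case

We now show that the losses in Theorem 1 are forced, up to constant factors, on any plan that does not know the deadline. For such a plan $\delta$, let $S_\delta(t)$ be the probability that its guess at time $t$ is correct.

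Let $p_i=1/R$ and $c_i=1$ for all $i$, and put $\ell=\log_2R$ and $L=\lfloor25\ell\rfloor$. All tests are yes-or-no. There are $L$ *sure* boxes, which have overlook probability $5/6$ and no false positives. The others are *noisy*, with both error probabilities equal to $1/3$. Every box has $w_i=6$ and $v_i\le18$.

**Theorem 2.** *Let $R$ be sufficiently large. For every plan $\delta$ and every integer $d$ with $0\le d\le\ell/20$,*

$$
S_\delta(t+d)\ \le\ S(t)-\frac{\ell}{100R}
$$

*for all but at most $5\ell^2$ of the integers $t$ between $R/4$ and $R/2$.*

With $d=0$ this is a loss of order $a\ln(1/a)$, where $a=1/R$. It also shows that a delay of order $V\ln(1/\eta)$ is needed to come within $\eta=1/R$ of $S$ at all deadlines.

*Proof.* A noisy box has weight $2^j/R$ for an integer $j$, its *height*. Under $Q$ an inspection raises the height by one with probability $1/3$ and otherwise lowers it by one. The weight is thus a martingale, and descending one level takes 3 inspections on average. Lemma 1 gives $\psi(2^j)=1+j/2$ for $j\ge0$. Hence a noisy box of height $j\geq0$ has

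$$
y_i\le(1+j/2)/R, \tag{3.1}
$$

with equality during its first run. Under $Q$ a sure box always has $y_i=Z_i$. No inspection is charged more than $1/(6R)$.

*A plan for a known deadline.* Fix an integer $t$ between $R/4$ and $R/2$, and let $h=\lfloor0.99\ell\rfloor$.

- (i) Make runs in previously uninspected noisy boxes, one after another, beginning no run after time $t-L$.
- (ii) The first time that any box reaches height $h$, abandon its run and hold the box in reserve. Do this only once.
- (iii) If the last run is over before time $t$, use the remaining time to inspect distinct sure boxes.
- (iv) At time $t$, name a sure box that has given a positive reading. Failing that, name the box whose run is still in progress. Failing that, name the reserve box, or any box if there is none.

Every inspection is charged exactly $1/(6R)$. Under $Q$ a run reaches height $h$ with probability $1/(2^{h+1}-1)$. By the law of large numbers, the first $\lfloor R/15\rfloor$ runs are over by time $R/4-L$ with probability tending to one. Thus a reserve box exists with probability $1-o(1)$, uniformly in $t$.

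The $Q$-probability that some run lasts more than $L$ inspections is at most $R(2\sqrt2/3)^L\le1/R$. Outside that event the reserve box, if any, is named, and every other box has $Z_i=y_i$. On that event $\sum_{i\ne g}(Z_i-y_i)\le2^h/R\le1$. The case of equality in (2.5) now gives, for large $R$,

$$
R\,S(t)\ \ge\ \frac t6+(1-o(1))\frac h2-1\ \ge\ \frac t6+0.49\,\ell. \tag{3.2}
$$

*An arbitrary plan.* We may suppose that the plan never ceases to inspect. In the rest of this proof, arguments in parentheses denote times, which are integers less than $R-L$. Put

$$
F(t)=1-E\sum_iZ_i(t),\qquad X(t)=\sum_i\big(Z_i(t)-y_i(t)\big).
$$

Only sure boxes lose weight in expectation, so $F$ is nondecreasing and lies between $0$ and $L/R$. By Lemma 2, $EX(t)\le t/(6R)-F(t)$, and each inspection raises $X$ by at most $1/(6R)$ in conditional expectation. Let $M(t)$ be the greatest weight of a noisy box. Some noisy box is still uninspected, so under $Q$ this is the greatest weight of all. By (2.5),

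$$
S_\delta(t)\le F(t)+EM(t). \tag{3.3}
$$

Let $s=\lfloor\ell/5\rfloor$ and $u=t-s$, and let $J\ge0$ be the greatest height at time $u$. We claim that

$$
E[M(t)\mid\text{history to }u]\ \le\ X(u)+\frac{1+\max(J,\ell)/2}R. \tag{3.4}
$$

If $J<3s$, all heights at time $t$ are below $4s$. Then $M(t)\le X(t)+(1+2s)/R$ by (3.1), and (3.4) follows because $2s+s/6\le\ell/2$.

If $J\ge3s$, let $g$ be a box of height $J$ at time $u$. Then

$$
M(t)\le Z_g(t)+\sum_{\text{noisy }i\ne g}\big(Z_i(t)-Z_g(t)\big)^+ .
$$

A box of height $j\le2s$ at time $u$ cannot pass $g$ in $s$ inspections, so it contributes nothing. If box $i$ has height $j>2s$ at time $u$, then both $Z_i(t)$ and $Z_g(t)$ are at least

$$
2^{j-s}/R\ \ge\ 2^{j/2}/R\ \ge\ (1+j/2)/R\ \ge\ y_i(u).
$$

Its contribution is therefore at most $Z_i(t)-y_i(u)$. Since the noisy weights are martingales, the conditional expectation of $M(t)$ is at most $X(u)+y_g(u)$. With (3.1) this proves (3.4).

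Markov's inequality gives $Q(J>\ell+x)\le2^{-x}$, so $E\max(J,\ell)\le\ell+2$. Combining (3.3) and (3.4),

$$
R\,S_\delta(t)\le\frac{t-s}6+\frac\ell2+2+R\big(F(t)-F(t-s)\big).
$$

The last term is nonnegative and its sum over $t$ is at most $sL\le5\ell^2$. It therefore exceeds 1 for at most $5\ell^2$ values of $t$. Whenever $t+d$ is not one of these values,

$$
R\,S_\delta(t+d)\le\frac t6+\Big(\frac12-\frac1{30}+\frac1{120}\Big)\ell+4=\frac t6+0.475\,\ell+4 .
$$

Comparison with (3.2) completes the proof. ∎

## 4. An Approximation for Arbitrary Boxes

Theorem 1 says little if some box has a large prior probability and a test that is slow compared with the deadline. Such a box may be better guessed than inspected. We show here that only a bounded number of boxes need individual treatment.

Fix $0<\eta\le1/2$. Let $H$ be a set of boxes and $A$ its complement. The *scan* is the plan $\delta^*$ confined to $A$, with the same weights as before. It sounds an *alarm* when a weight reaches $1/\eta$.

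An *$H$-plan* is conducted by a supervisor who sees the readings from $H$ and may randomize, but who sees none of the readings from $A$. At each move the supervisor does one of the following:

- (i) inspects a box of $H$;
- (ii) raises the total time allowed to the scan, which then proceeds for as long as its inspections fit within the allowance; or
- (iii) stops and names a box.

An alarm ends the search, and the box that caused it is named.

For any plan, let $T$ be its duration, infinite if it does not stop. Let $\operatorname{err}$ be the probability that it stops and names a wrong box.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For any system of boxes and any $0<\varepsilon,\eta\le1/2$, there is a set $H$ of at most $C\varepsilon^{-5}\ln^2(1/\varepsilon\eta)$ boxes such that to every plan $\delta$ there corresponds an $H$-plan $\delta'$, of duration $T'$, with*

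$$
P\big(T'>(1+\varepsilon)t\big)\le(1+\varepsilon)P(T>t)+5\eta\quad\text{for all }t\ge0,
$$

$$
\operatorname{err}(\delta')\le(1+\varepsilon)\operatorname{err}(\delta)+6\eta .
$$

Thus one set $H$ serves for all deadlines and all stopping rules. The remaining boxes act as a single box that raises a false alarm with probability at most $\eta$.

We first construct $H$. Let $\gamma=\gamma_0\varepsilon$, where $\gamma_0\le1/20$ is a small absolute constant. In this section put

$$
\ell=\ln\frac1{\gamma\eta},\qquad k=\lceil\ell/\gamma^5\rceil,\qquad h_0=\eta/k .
$$

Constants implied by $O(\cdot)$ are absolute and do not depend on $\gamma_0$. We have $\ln(k/\eta)=O(\ell)$. Each quantity below that is $O(\ell/\gamma^3)$ is at most $\gamma k$ once $\gamma_0$ is small enough.

For a price of time $\lambda>0$, define

$$
\varphi_i(\lambda)=\inf_\sigma E\big[Z_i(\sigma)+\lambda c_i\sigma\big]=\lambda w_i\,\psi_i\big(p_i/(\lambda w_i)\big).
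$$

By Lemma 1 this function is continuous and nondecreasing, tends to 0 with $\lambda$, and equals $p_i$ for $\lambda\ge p_i/w_i$. Also

$$
\lambda c_i\le\lambda w_i\le\varphi_i(\lambda)\qquad\text{if }\lambda w_i\le p_i. \tag{4.1}
$$

For each integer $j\ge0$ with $2^jh_0<1$, the sets $\{\lambda:\varphi_i(\lambda)>2^jh_0\}$ are nested half-lines, possibly empty. Put into $H$ the $k$ boxes with the largest such sets, breaking ties arbitrarily, or all boxes if $R\le k$. Then $|H|=O(k\ell)$, as required. If $A$ is empty there is nothing more to prove. Otherwise put

$$
\Phi(\lambda)=\sum_{i\in A}\varphi_i(\lambda),\qquad
h(\lambda)=\max\Big(h_0,\max_{i\in A}\varphi_i(\lambda)\Big),\qquad
\Xi(\lambda)=\Phi(\lambda)+kh(\lambda).
$$

If $h(\lambda)>h_0$, the construction provides $k$ boxes of $H$ with $\varphi_i(\lambda)\ge h(\lambda)/2$. If $h(\lambda)=h_0$, then $kh(\lambda)=\eta$. In either case,

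$$
\sum_{i=1}^R\min\big(\varphi_i(\lambda),h(\lambda)\big)\ \ge\ \tfrac12\big(\Xi(\lambda)-\eta\big). \tag{4.2}
$$

The next lemma limits the speed with which any plan can remove weight. The one after it shows that the scan nearly attains this limit. Write $u_i$ for the time spent so far in box $i$.

**Lemma 4.** *Fix a plan, a set $I$ of boxes, and numbers $\lambda,h,x>0$. With $Q$-probability at least $1-e^{-x}$, at every stage and for every box $g$,*

$$
\sum_{i\in I\setminus\{g\}}(Z_i+\lambda u_i)\ \ge\ (1-2\gamma)\sum_{i\in I}\min(\varphi_i(\lambda),h)-\frac{(x+1)h}{\gamma^3}.
$$

*Proof.* Consider one box, and put $f=\min(\varphi(\lambda),h)$ and $B=h/\gamma^2$. By continuity there is a positive $\mu\le\min(\lambda,p/w)$ with $\varphi(\mu)=f$. Let $W(n)=Z(n)+\mu cn$. We first show that, for every bounded stopping time $\sigma$,

$$
E\min(W(\sigma),B)\ge(1-\gamma)f. \tag{4.3}
$$

Let $q=Q(W(\sigma)>B)$. If $q\ge\gamma^2$, the left side is at least $h\ge f$. Suppose that $q<\gamma^2$, and put $\sigma'=\min(\sigma,\lceil B/(\mu c)\rceil)$. Continuing optimally after $\sigma'$ shows that

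$$
f\le E\big[\mu c\sigma'+\mu w\,\psi\big(Z(\sigma')/(\mu w)\big)\big].
$$

When $W(\sigma)\le B$, we have $\sigma'=\sigma$ and the bracket is at most $W(\sigma)$. Otherwise (2.4) and (4.1) bound it by $B+f(4+3\ln\Lambda^*)$, where $\Lambda^*=\sup_{n\ge0}\Lambda(n)$. Since $Q(\ln\Lambda^*>z)\le e^{-z}$, the integral of $\ln\Lambda^*$ over an event of probability $q$ is at most $q(1+\ln(1/q))$. Hence

$$
f\le E\min(W(\sigma),B)+fq\big(7+3\ln(1/q)\big).
$$

As $q<\gamma^2$ and $\gamma\le1/40$, the last term is at most $\gamma f$. This proves (4.3).

Put $\xi=\gamma/B$. For $0\le z\le B$ we have $e^{-\xi z}\le1-(1-\gamma)\xi z$. So (4.3) gives

$$
E\exp\big(-\xi\min(W(\sigma),B)\big)\le\exp\big(-\xi(1-2\gamma)f\big).
$$

The right side therefore bounds the initial value of the Snell envelope [17] of the bounded process $\exp(-\xi\min(W(n),B))$, that is, of the least supermartingale above it.

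Form this envelope for each box of $I$, and multiply their current values. An inspection changes at most one factor, and the boxes are independent under $Q$. The product is thus a nonnegative supermartingale under any plan. By the maximal inequality, with probability at least $1-e^{-x}$ we have at all stages

$$
\sum_{i\in I}\min(W_i,B)\ge(1-2\gamma)\sum_{i\in I}f_i-x/\xi .
$$

Omitting box $g$ lowers the left side by at most $B\le h/\gamma^3$. Since $W_i\le Z_i+\lambda u_i$ and $1/\xi=h/\gamma^3$, the lemma follows. ∎

Let $U(s)$ be the probability that $\theta\in A$ and that the scan, run by itself, has sounded no alarm by time $s$.

**Lemma 5.** *For every $s\ge0$ there is a $\lambda>0$ such that*

$$
U(s)+\lambda s\le\Phi(\lambda)+\gamma\,\Xi(\lambda)+2\eta .
$$

*Proof.* We begin with the estimate

$$
\rho_i^n\le\exp\big(-c_in/(15w_i)\big). \tag{4.4}
$$

Drop the subscript, suppose that $\rho>0$, and let $\kappa=-\ln\rho$. The usual bound on total variation in terms of the Hellinger affinity gives $e(n)\ge1-\sqrt{1-\rho^{2n}}\ge1-\sqrt{2\kappa n}$. Keeping only the terms $n\le1/(2\kappa)$ in (1.1), we obtain $\ln(w/c)\ge\ln(1/(2\kappa))-2$. Since $2e^2<15$, this gives (4.4).

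Fix $\lambda$ and an integer $r$ with $0\le r\le R$. Write $b_i=\lambda w_i$, and omit the argument $\lambda$ from $\varphi_i$, $\Phi$ and $h$. For $i\in A$, let $\sigma_i$ be the first $n$ with $Z_i(n)<b_i$ if $i\le r$, and the first $n$ with $Z_i(n)\le b_i$ if $i>r$. Put $G(\lambda,r)=\sum_Ac_iE\sigma_i$. By (2.1) and Lemma 1,

$$
P(\theta\in A,\ \sigma_\theta<\infty)=\sum_AEZ_i(\sigma_i)=\Phi-\lambda G(\lambda,r). \tag{4.5}
$$

If $\theta\in A$ and $\sigma_\theta=\infty$, the index rule and the rule for ties prevent the scan from taking more than $\sigma_i$ readings from any other box $i$. We bound separately the time it then spends in the empty boxes and in box $\theta$. Boxes with $p_i<b_i$ have $\sigma_i=0$ and may be disregarded, so (4.1) applies.

*Empty boxes.* Let $n_0=\lceil2\varphi_i/(\lambda c_i)\rceil$. Since $\lambda c_iE\sigma_i\le\varphi_i$, we have $Q(\sigma_i>n_0)\le1/2$. Divide the readings into blocks of length $n_0$. Call a block successful if its readings, applied to an initial weight $p_i$, would bring about the stopping condition. Blocks are successful independently, each with probability at least $1/2$.

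If $\sigma_i>2jn_0$, then either blocks $j+1,\dots,2j$ all fail, or $\Lambda_i(n)>1$ for some $n\ge jn_0$. The maximal inequality for $\sqrt{\Lambda_i}$, with (4.1) and (4.4), gives

$$
Q(\sigma_i>2jn_0)\le2^{-j}+\rho_i^{jn_0}\le2e^{-2j/15}.
$$

As $\lambda c_in_0\le3\varphi_i$, the variable $Y_i=\lambda c_i\sigma_i$ satisfies $Q(Y_i>z\varphi_i)\le3e^{-z/45}$ for all $z\geq0$. Integration gives

$$
Ee^{\xi Y_i}\le\exp\big(\xi EY_i+C_0\xi^2\varphi_i^2\big)\qquad\text{for }0\le\xi\varphi_i\le1/90,
$$

with $C_0=3\cdot90^2$. Take $\xi=\gamma/(C_0h)$, and use independence and $\varphi_i\le h$. With $Q$-probability at least $1-\eta$,

$$
\sum_AY_i\le\lambda G(\lambda,r)+\gamma\Phi+C_0h\gamma^{-1}\ln(1/\eta).
$$

Given $\theta$, the same bound holds, with at least the same probability, for the sum over the empty boxes of $A$.

*The box containing the object.* Given $\theta=i$, inequalities (2.8) and (4.4) show that its weight reaches $1/\eta$ within

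$$
n_1=\Big\lceil\frac{15w_i}{c_i}\ln\frac1{\eta^2b_i}\Big\rceil
$$

readings, except with probability at most $\eta$. The function $b\ln(1/(\eta^2b))$ increases on $(0,1]$. Since $b_i\le h$ and $h_0\le h\le1$, it follows that $\lambda c_in_1=O(\ell h)$.

Put $\Delta(\lambda)=\gamma\Phi+C_1\ell h/\gamma$, with a suitable absolute constant $C_1$, and put $s(\lambda,r)=G(\lambda,r)+\Delta(\lambda)/\lambda$. The two bounds and (4.5) show that

$$
U(s)\le\Phi-\lambda G(\lambda,r)+2\eta\qquad\text{whenever }s\ge s(\lambda,r). \tag{4.6}
$$

It remains to choose $\lambda$ and $r$. By dominated convergence, $s(\lambda,0)$ is right-continuous in $\lambda$, with left limit $s(\lambda,R)$. It tends to infinity as $\lambda\to0$ and to zero as $\lambda\to\infty$. Given $s>0$, let $\lambda=\inf\{\mu:s(\mu,0)\le s\}$. Then $s(\lambda,0)\le s\le s(\lambda,R)$.

Raising $r$ by one increases $\lambda G(\lambda,r)$ by at most $h$. So some $r$ satisfies $0\le\lambda s-\lambda s(\lambda,r)\le h$, and (4.6) yields

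$$
U(s)+\lambda s\le\Phi+\Delta+h+2\eta\le\Phi+\gamma\,\Xi+2\eta .
$$

For $s=0$, take $\lambda$ so large that $\Phi(\lambda)=\sum_Ap_i$. ∎

*Proof of Theorem 3.* Fix a plan $\delta$. At any stage, and for any box $g$, write

$$
u=\sum_iu_i,\qquad u_A=\sum_{i\in A}u_i,\qquad M=\sum_{i\ne g}Z_i,\qquad M_A=\sum_{i\in A\setminus\{g\}}Z_i .
$$

We claim that, with $Q$-probability at least $1-\eta$,

$$
U(u_A+\varepsilon u)\le M_A+\varepsilon M+4\eta\qquad\text{at every stage and for every }g. \tag{4.7}
$$

The function $\Xi$ is continuous and nondecreasing, tends to $\eta$ as $\lambda\to0$, and is at most $1+k$. Form a grid from the points at which it first takes the values $2\eta(1+\gamma)^j$, $j\ge0$. There are $O(\ell/\gamma)$ such points.

At each grid point $\mu$, apply Lemma 4 with $h=h(\mu)$, once to $A$ and once to the set of all boxes. A choice $x=O(\ell)$ makes all these inequalities hold together with probability at least $1-\eta$, and then $(x+1)/\gamma^3\le\gamma k$. Suppose that they do hold.

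At a given stage, let $\lambda$ be supplied by Lemma 5 for $s=u_A+\varepsilon u$. If $\Xi(\lambda)<2\eta$, then $\Phi(\lambda)<\eta$, and so $U(s)\le4\eta$. Otherwise there is a grid point $\mu\le\lambda$ with $\Xi(\lambda)\le(1+\gamma)\Xi(\mu)$. In particular $\Phi(\lambda)-\Phi(\mu)\le\gamma\,\Xi(\mu)$. The inequality for $A$ gives

$$
M_A+\lambda u_A\ \ge\ (1-2\gamma)\Phi(\mu)-\gamma kh(\mu)\ \ge\ \Phi(\lambda)-3\gamma\,\Xi(\lambda).
$$

The inequality for all boxes, with (4.2) and $\Xi(\mu)\ge2\eta$, gives

$$
M+\lambda u\ \ge\ \Big(\frac{1-2\gamma}4-\gamma\Big)\Xi(\mu)\ \ge\ \frac{\Xi(\lambda)}5 .
$$

Add $\varepsilon$ times the second inequality to the first. Since $\varepsilon\ge20\gamma$,

$$
M_A+\varepsilon M+\lambda s\ \ge\ \Phi(\lambda)+\gamma\,\Xi(\lambda)\ \ge\ U(s)+\lambda s-2\eta .
$$

This proves (4.7).

The supervisor of $\delta'$ now imitates $\delta$. Inspections of $H$ are really made. For an inspection of a box $i\in A$, the supervisor draws an artificial reading from $Q_i$. After each imitated inspection the allowance of the scan is raised to $u_A+\varepsilon u$, where these times refer to the imitation. If the imitation stops, the supervisor stops and names the same box. The real time used is never more than $(1+\varepsilon)u$.

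For the analysis, let the imitation continue even after an alarm. Given $\theta\in H$, it has exactly the law of $\delta$. Given $\theta=i\in A$, it has law $Q$ and is independent of the scan's readings.

The event $T'>(1+\varepsilon)t$ requires that the imitation last longer than $t$, and that no alarm sound up to its last stage with $u\le t$. This stage is a stopping time if each history is taken to include the choice of the next action. Evaluating at this stage, and using (4.7) and then (2.1), we obtain

$$
\begin{aligned}
P\big(T'>(1+\varepsilon)t\big)&\le P(\theta\in H,\ T>t)+E\big[U(u_A+\varepsilon u);\ T>t\big]\\
&\le P(\theta\in H,\ T>t)+E\big[M_A+\varepsilon M;\ T>t\big]+5\eta\\
&\le(1+\varepsilon)P(T>t)+5\eta .
\end{aligned}
$$

An alarm from an empty box has probability at most $\eta$. Apart from this, $\delta'$ errs only if $\theta\in H$ and the imitation errs, or if $\theta\in A$ and the imitation stops before the alarm. Evaluate (4.7) at the final stage, with $g$ the box named. By (2.1),

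$$
\begin{aligned}
\operatorname{err}(\delta')&\le\eta+P(\theta\in H,\ \delta\text{ errs})+E\big[M_A+\varepsilon M;\ T<\infty\big]+5\eta\\
&\le(1+\varepsilon)\operatorname{err}(\delta)+6\eta . \qquad ∎
\end{aligned}
$$

We have not tried to optimize the size of $H$, but for $H$-plans it must grow at least like $\ln(1/\eta)$. Take a uniform prior, unit times, no overlooking, and false-positive probability $1/2$. Let $\eta$ be small and $R=\lfloor\frac1{25}\log_2(1/\eta)\rfloor$. Inspect in rotation the boxes that have not yet given a negative reading, until only one remains. This plan never errs and has mean duration at most $4R$, so $P(T>16R)\le1/4$.

An $H$-plan satisfying the conclusions of Theorem 3 must then stop correctly by time $24R$ with probability at least $1/2$. No alarm can sound so early, so its chance of doing this is at most $(|H|+1)/R$. Hence $|H|\ge R/2-1$.
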